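\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Ab}{\overline{\bm{A}}}
\newcommand{\Bb}{\overline{\bm{B}}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Computing Time-Varying Structured State Spaces\\ in Near-Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence layer should be able to carry a large state without paying for all of it at every token.
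The S4 theorem of Gu, Goel and R\'e achieves this for state space models with a diagonal plus low-rank state matrix: with $N$ states, $L$ tokens and one fixed step size, the layer reduces to four Cauchy multiplies and costs $\Ot(N+L)$ operations.
That theorem needs the layer to be a convolution.
Models whose step size changes from token to token are instead run as recurrences, at cost $O(NL)$.
We show that time invariance is unnecessary.
Let the step size, a damping and frequency shift, the strength of the low-rank term, and even the A-stable rational discretization rule be chosen anew at each token, possibly as functions of earlier outputs.
The outputs of any stable layer of this kind can be computed online and deterministically in $\Ot(N+L)$ bit operations, using $O(N)$ words of logarithmic length.
The layer reduces to four \emph{dynamic} Cauchy kernels, a data structure that multiplies all $N$ weights of a Cauchy sum by a bounded rational function in polylogarithmic amortized time.
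The same structure handles diagonal models with zero-order hold, at an additional cost proportional to their time--bandwidth product.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The state of a recurrent model is its memory, and updating that state is its main expense.
For a linear state space model (SSM) with $N$ states, the recurrence spends at least $N$ operations on each of $L$ tokens, however simple the state matrix is.

The Structured State Space model S4 \cite{s4} avoids the product $NL$.
Its main theorem \cite[Theorem 3]{s4} concerns a diagonal plus low-rank (DPLR) matrix $\bm{A}=\Lam-\bm{P}\bm{Q}^*$, discretized by the bilinear rule with a step size $\Delta$.
The layer is then a convolution, whose kernel is obtained from four Cauchy multiplies in $\Ot(N+L)$ operations and $O(N+L)$ space.
Later work simplified the parameterization \cite{s4d}, reduced the kernel computation to FFTs \cite{rtf}, and made the convolution usable during generation \cite{flash}.

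All of these results need the same transition matrix at every token.
This fails for irregularly sampled data \cite{s5} and for selective models, in which the step size is a function of the input \cite{mamba}.
Such models are computed by scans, which return to $O(NL)$ work.
Faster methods cover some special cases, such as a fixed matrix with steps known in advance and exact arithmetic, or systems without strong oscillation (Appendix~\ref{sec:discussion}).
We know of none that keeps the S4 bound when the steps are chosen online and the spectrum may lie anywhere in the left half-plane.

In this work we prove the $\Ot(N+L)$ bound without time invariance.
We never update the $N$ modes individually.
The eigenvalues in $\Lam$ are kept in a quadtree, and each box collects pending updates on a few proxy points.
A box passes its updates to its children only when their product becomes too oscillatory to interpolate.
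A stable update oscillates only near the imaginary axis, and its total oscillation there is bounded in terms of its degree.
As a result, a token touches only a constant number of boxes per level on average.

\paragraph{Beyond the convolutional view.}
For stable layers, our main result (Theorem~\ref{thm:main}) extends the S4 theorem in four ways.
\begin{itemize}
\item \emph{Time-varying dynamics.}
Each token may have its own step size, damping, frequency shift, low-rank gain and discretization rule.
The transition matrices need not commute.
\item \emph{Online evaluation.}
Each output is returned before the next token's parameters are read.
A token costs polylogarithmic amortized time, compared with $O(N)$ for the S4 recurrence.
\item \emph{Finite precision.}
The bound counts bit operations and includes all rounding errors.
It does not depend on the conditioning of the eigenvectors of $\bm{A}$, and it needs no stability margin.
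\item \emph{Memory.}
The working space is $O(N)$ words.
\end{itemize}

\section{Background: Time-Varying State Spaces}
\label{sec:background}

Section~\ref{sec:fixed} recalls S4, Section~\ref{sec:selective} defines the layers we compute, and Section~\ref{sec:cost} fixes the cost model.
Throughout, $\HH=\{z\in\C:\re z\le 0\}$ and $x_+=\max(x,0)$.

\subsection{The S4 Layer: A Fixed Convolution}
\label{sec:fixed}

Let $\Lam=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, let $\bm{P},\bm{Q},\bm{B}\in\C^{N\times1}$ and $\bm{C}\in\C^{1\times N}$, and put $\bm{A}=\Lam-\bm{P}\bm{Q}^*$.
The bilinear rule turns $x'=\bm{A}x+\bm{B}u$, $y=\bm{C}x$ into
\[
x_k=\Ab x_{k-1}+\Bb u_k,\quad y_k=\bm{C}x_k,\qquad
\Ab=\left(\tfrac2\Delta-\bm{A}\right)^{-1}\left(\tfrac2\Delta+\bm{A}\right),\quad
\Bb=2\left(\tfrac2\Delta-\bm{A}\right)^{-1}\bm{B}.
\]
From the zero state, $y$ is the convolution of $u$ with $\overline{\bm{K}}=(\bm{C}\Ab^{\,j}\Bb)_{0\le j<L}$.
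S4 finds $\overline{\bm{K}}$ from the Woodbury identity and four Cauchy sums $\sum_n w_n/(s-\lambda_n)$, whose weights $w_n$ are fixed.

\subsection{Selective S4: Parameters Chosen at Every Token}
\label{sec:selective}

Fix a constant $d\ge1$, which bounds the degree of the discretization rules.

\begin{definition}[Selective S4 layer]
\label{def:layer}
The parameters $\Lam,\bm{P},\bm{Q},\bm{B},\bm{C}$ are given in advance, and $x_0=0$.
Token $k=1,\dots,L$ supplies scalars $u_k,\gamma_k$ and two rational functions
\begin{equation}
\label{eq:rule}
a_k(z)=\alpha_k+\sum_{i=1}^d\frac{\beta_{k,i}}{s_{k,i}-z},\qquad
v_k(z)=\sum_{i=1}^d\frac{\beta'_{k,i}}{s_{k,i}-z},
\end{equation}
with $\re s_{k,i}>0$ and $|a_k|\le1$ on $\HH$.
The layer computes
\begin{equation}
\label{eq:layer}
\begin{aligned}
x_k&=\Ab_kx_{k-1}+\Bb_ku_k, &\qquad \Ab_k&=a_k(\bm{A}_k), &\qquad \bm{A}_k&=\Lam-\gamma_k\bm{P}\bm{Q}^*,\\
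y_k&=\bm{C}x_k, & \Bb_k&=v_k(\bm{A}_k)\bm{B}.
\end{aligned}
\end{equation}
An algorithm is \emph{online} if it returns $y_k$ before reading token $k+1$.
\end{definition}

The main example has $d=1$.
For $\Delta_k>0$ and $\re\theta_k\ge0$, take
\begin{equation}
\label{eq:bilinear}
s_k=\frac{2}{\Delta_k}+\theta_k,\qquad
a_k(z)=-1+\frac{4/\Delta_k}{s_k-z},\qquad
v_k(z)=\frac{2}{s_k-z}.
\end{equation}
This is the bilinear rule with step $\Delta_k$ for the matrix $\Lam-\theta_k\bm{I}-\gamma_k\bm{P}\bm{Q}^*$.
The real part of $\theta_k$ adds damping, and its imaginary part shifts all frequencies.
S4 is the case $\Delta_k=\Delta$, $\theta_k=0$, $\gamma_k=1$.
The condition $|a_k|\le1$ on $\HH$ is A-stability, so backward Euler and higher-order A-stable rules with simple poles are also covered.

\subsection{Cost Model: Precision and Stability}
\label{sec:cost}

Let $b\ge\log_2(2NL)$ be an integer precision parameter.
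A \emph{word} is a complex number whose real and imaginary parts are ratios of $O(b)$-bit integers.
All input scalars are words.
An \emph{operation} is a comparison or an arithmetic operation on words, rounded to $O(b)$ bits when necessary; it takes $\Ot(b)$ bit operations.
Nonzero words have modulus between $2^{-O(b)}$ and $2^{O(b)}$.
Thus the range of the step sizes and frequencies enters our bounds only through its logarithm.

We call the layer \emph{stable} if all $\lambda_n\in\HH$ and, in the spectral norm,
\begin{equation}
\label{eq:stable}
\|\Ab_k\Ab_{k-1}\cdots\Ab_j\|\le2^{O(b)},\qquad
\|(s_{k,i}-\bm{A}_k)^{-1}\|\le2^{O(b)}\qquad\text{for all } j\le k \text{ and all } i.
\end{equation}
For the bilinear rule the second bound follows from the first, since $(s_k-\bm{A}_k)^{-1}=\frac{\Delta_k}{4}(\bm{I}+\Ab_k)$.

Both bounds are automatic when $\lambda_n\in\HH$, $\bm{Q}=\bm{P}$ and $\re\gamma_k\ge0$.
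This includes the HiPPO-LegS initialization and the stabilized S4 parameterization of \cite{sashimi}.
In this case $\bm{A}_k+\bm{A}_k^*\preceq0$, so $\|(s-\bm{A}_k)^{-1}\|\le1/\re s$, and von Neumann's inequality \cite{vonneumann} gives $\|a_k(\bm{A}_k)\|\le\sup_{\HH}|a_k|\le1$.

\section{Method: Dynamic Cauchy Kernels}
\label{sec:method}

Section~\ref{sec:motivation} isolates the data structure problem behind \eqref{eq:layer} and the inequality that makes it tractable.
Section~\ref{sec:structure} describes the data structure, and Section~\ref{sec:results} states the main results.
The remaining proofs appear in Appendices~\ref{sec:exact} and~\ref{sec:details}.

\subsection{Motivation: Postponing Updates}
\label{sec:motivation}

Suppose first that $\gamma_k=0$.
Then $x_k=F_k(\Lam)\bm{B}$ for a scalar function obeying $F_k=a_kF_{k-1}+u_kv_k$, and $y_k$ is a weighted sum of the values $F_k(\lambda_n)$.
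The low-rank term will additionally require Cauchy sums whose weights contain these values.
This suggests the following interface.

\begin{definition}[Dynamic Cauchy kernel]
\label{def:dck}
A \emph{gate} is a function of one of two kinds, with words as parameters:
\begin{itemize}
\item $\alpha+\sum_{i=1}^d\beta_i/(s_i-z)$, where $\re s_i>0$ and the function has modulus at most $1$ on $\HH$;
\item $\alpha e^{tz}$ or $\alpha(e^{tz}-1)/(tz)$, where $t>0$ and $|\alpha|\le1$.
\end{itemize}
A \emph{dynamic Cauchy kernel} with nodes $\lambda_1,\dots,\lambda_N\in\HH$ and weights $w_1,\dots,w_N$ maintains a function $F$, initially zero, under the following calls, where $a,v,\psi$ are gates.
\begin{itemize}
\item $\mathsf{Update}(a,v)$ replaces $F$ by $aF+v$.
\item $\mathsf{Query}(\psi)$ returns $\sum_nw_n\psi(\lambda_n)F(\lambda_n)$ and $\sum_nw_n\psi(\lambda_n)$.
\item $\mathsf{Read}$ returns $F(\lambda_1),\dots,F(\lambda_N)$.
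\end{itemize}
The \emph{pole set} $S$ of a call consists of the poles of its gates, so $|S|\le2d$.
Its \emph{type} $t$ is the largest $t$ among its exponential gates, or $0$ if all its gates are rational.
\end{definition}

The fast multipole method evaluates a static Cauchy sum by replacing the nodes in a box with a few proxies.
This is accurate for any function that is analytic and of controlled size on a disc around the box.
We would like to apply updates to the proxies alone.
The difficulty is that a product of $m$ gates can have size $e^{\Theta(m)}$ on such a disc, so updates cannot be postponed indefinitely.
The following form of the classical Bernstein--Walsh inequality shows where this growth occurs.

\begin{lemma}
\label{lmm:growth}
Every gate $\phi$ of a call with pole set $S$ and type $t$ satisfies
\[
|\phi(z)|\le\exp\Big((\re z)_+\Big(t+\sum_{s\in S}\frac{2\re s}{|z-s|^2}\Big)\Big)\qquad(z\notin S).
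\]
\end{lemma}
\begin{proof}
For exponential gates, use $|e^{tz}|=e^{t\re z}$ and $(e^{tz}-1)/(tz)=\int_0^1e^{\rho tz}\,d\rho$.
For rational gates the claim holds on $\HH$ by definition.
The function $\phi(z)\prod_{s\in S}\frac{z-s}{z+\bar s}$ is analytic and bounded on the right half-plane.
Its modulus is at most $1$ on the imaginary axis, and hence on the whole half-plane.
Finally,
\[
\Big|\frac{z+\bar s}{z-s}\Big|^2=1+\frac{4\re z\re s}{|z-s|^2}\le\exp\Big(\frac{4\re z\re s}{|z-s|^2}\Big).\qedhere
\]
\end{proof}

A disc contained in $\HH$ therefore sees no growth at all.
For a disc that crosses the imaginary axis, the exponent is bounded by a multiple of the radius.
Passing to the next level of a quadtree halves the radius, and only doubles the number of boxes along the axis.
These two factors cancel, so the total growth is about the same on every level.

\subsection{The Data Structure: A Quadtree with Charges}
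\label{sec:structure}

\paragraph{Matrix form.}
Let $L$ bound the number of calls.
Encode the $k$-th update $(a,v)$ and the resulting function $F_k$ as
\begin{equation}
\label{eq:matrix}
M_k(z)=\begin{bmatrix}a(z)&v(z)/L\\0&1\end{bmatrix},\qquad
X_k(z)=\begin{bmatrix}F_k(z)/L\\1\end{bmatrix}=M_k(z)\cdots M_1(z)\begin{bmatrix}0\\1\end{bmatrix}.
\end{equation}
Up to the factor $L$, a query asks for the vector $\sum_nw_n\psi(\lambda_n)X_k(\lambda_n)$.

\paragraph{Boxes and proxies.}
Let $p$ be a sufficiently large constant multiple of $b$.
Round the weights to $p$ fractional bits, and merge equal nodes by adding their weights.
The root box is a square of side $2^{O(b)}$ that contains all nodes and has its right edge on the imaginary axis.
A box with more than $p^2$ nodes is \emph{internal}.
It is split into four equal squares, each node is assigned to one square containing it, and the nonempty squares are its children.
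Other boxes are \emph{leaves}.
Distinct words are at least $2^{-O(b)}$ apart, so the tree has depth $O(b)$, with a constant that does not depend on $p$.

An internal box $\cB$ with center $c$ and side $h$ has \emph{proxies} and a \emph{domain}
\[
Z(\cB)=\{c+2h\omega^j:0\le j<p\},\qquad D(\cB)=\{z:|z-c|\le4h\},\qquad\omega=e^{2\pi i/p}.
\]
It is a \emph{boundary} box if $\re c>-4h$; otherwise $D(\cB)\subset\HH$.
For a leaf, both $Z(\cB)$ and $D(\cB)$ denote its set of nodes.
For a child $\cB'$ of $\cB$, let $E_{\cB'}$ be the matrix that takes values on $Z(\cB)$, interpolates them by a polynomial of degree less than $p$, and evaluates it on $Z(\cB')$.
It acts entrywise on vector- and matrix-valued data.

\paragraph{Stored data.}
Each box stores a $2\times2$ \emph{tag} $T_\cB(z)$ and a vector $m_\cB(z)\in\C^2$ for each $z\in Z(\cB)$.
The tag is the product of the updates waiting at $\cB$.
The vectors $m_\cB$ are proxy weights that summarize everything below the tag.
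Each internal box also stores a \emph{charge} $q_\cB\ge0$, which bounds the logarithmic growth of its tag on $D(\cB)$.
Initially $T_\cB=I$ and $q_\cB=0$.
At leaves $m_\cB(\lambda_n)=w_n(0,1)^\top$, and at internal boxes $m_\cB$ is initialized by running $\mathsf{Pull}$ from the bottom up.

\paragraph{Where a call stops.}
For a call with pole set $S$ and type $t$, and a boundary box $\cB$, set
\begin{equation}
\label{eq:kappa}
\kappa(\cB)=4h\Big(t+\sum_{s\in S}\frac{8\re s}{|c-s|^2}\Big)\quad\text{if $|c-s|\ge8h$ for all $s\in S$,}
\end{equation}
rounded up to a multiple of $2^{-b}$.
Set $\kappa(\cB)=\infty$ if some pole is closer than $8h$.
For all other boxes, including leaves, set $\kappa(\cB)=0$.
A call descends from the root and stops at the boxes with $\kappa(\cB)\le1$, as shown in Algorithm~\ref{alg:dck}.

\begin{algorithm}[t]
\caption{\textsc{Dynamic Cauchy Kernel}}
\label{alg:dck}
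\begin{algorithmic}[1]
\Statex Products with tags are taken separately at each proxy. $\mathsf{Update}$ and $\mathsf{Query}$ start at the root.
\Procedure{$\mathsf{Apply}$}{$\cB,T,q$}
  \State $T_\cB\gets T\,T_\cB$
  \If{$\cB$ is a boundary box}
    \State $q_\cB\gets q_\cB+q$
    \If{$q_\cB>1$} $\mathsf{Push}(\cB)$ \Comment{Overflow push}\EndIf
  \EndIf
\EndProcedure
\Procedure{$\mathsf{Push}$}{$\cB$}
  \For{each child $\cB'$} $\mathsf{Apply}(\cB',E_{\cB'}T_\cB,q_\cB/2)$\EndFor
  \State $T_\cB\gets I$, \ $q_\cB\gets0$, \ $\mathsf{Pull}(\cB)$
\EndProcedure
\Procedure{$\mathsf{Pull}$}{$\cB$}
  \State $m_\cB\gets\sum_{\text{children }\cB'}E_{\cB'}^\top(T_{\cB'}m_{\cB'})$
\EndProcedure
\Procedure{$\mathsf{Update}$}{$\cB,M$}
  \If{$\kappa(\cB)\le1$} $\mathsf{Apply}(\cB,M|_{Z(\cB)},\kappa(\cB))$ \Comment{Deposit}
  \Else
    \State $\mathsf{Push}(\cB)$ \Comment{Forced push}
    \For{each child $\cB'$} $\mathsf{Update}(\cB',M)$\EndFor
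    \State $\mathsf{Pull}(\cB)$
  \EndIf
\EndProcedure
\Procedure{$\mathsf{Query}$}{$\cB,\psi$}
  \If{$\kappa(\cB)\le1$} \Return $\sum_{z\in Z(\cB)}\psi(z)T_\cB(z)m_\cB(z)$\EndIf
  \State $\mathsf{Push}(\cB)$ \Comment{Forced push}
  \State \Return $\sum_{\text{children }\cB'}\mathsf{Query}(\cB',\psi)$
\EndProcedure
\Procedure{$\mathsf{Read}$}{}
  \State $\mathsf{Push}$ every internal box, from the top down
  \State \Return the upper right entries of $L\,T_\cB$ at all leaves $\cB$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsection{Algorithms and Computational Complexity}
\label{sec:results}

Let $\Omega=\max_n\im\lambda_n-\min_n\im\lambda_n$.
Our amortized bounds hold for every prefix of the sequence of calls.

\begin{theorem}[Dynamic Cauchy Kernel]
\label{thm:dck}
After $O(Nb)$ preprocessing operations, Algorithm~\ref{alg:dck} answers any online sequence of at most $L$ calls with absolute error at most $2^{-b}$, using $O(N)$ words.
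An $\mathsf{Update}$ or $\mathsf{Query}$ of type $t$ takes $O((1+t\Omega)\,b^4)$ amortized operations, and a $\mathsf{Read}$ takes $O(Nb)$.
In particular, updates and queries with rational gates take $O(b^4)$ amortized operations, wherever the nodes and poles lie.
\end{theorem}

Since queries are answered online, the low-rank term can be treated as a feedback input to the diagonal system.
By the Woodbury identity, the feedback at each token is determined by a constant number of queries.
This gives our main result.

\begin{theorem}[Selective S4]
\label{thm:main}
Every stable selective S4 layer reduces to four dynamic Cauchy kernels.
Its outputs $y_1,\dots,y_L$ can be computed online and deterministically, each with absolute error at most $2^{-b}$, in
\[
O(Nb+Lb^4)\ \text{operations}\qquad\text{and}\qquad O(N)\ \text{words of space}.
\]
The first $k$ outputs take $O(Nb+kb^4)$ operations.
The full state $x_k$ can be produced to the same accuracy at any time with $O(Nb)$ further amortized operations.
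\end{theorem}

When $b$ is polylogarithmic in $NL$, the total is $\Ot(N+L)$ bit operations.
This is optimal up to logarithmic factors, because the parameters must be read and the outputs written.
Tokens may depend in any way on the previously returned outputs.
The error is measured against the exact recurrence \eqref{eq:layer} on the tokens actually supplied.
Table~\ref{tab:complexity} compares the theorem with existing ways to run such layers.

\begin{table}[t]
\caption{Cost of an SSM layer with $N$ states on $L$ tokens. Tildes hide logarithmic factors, including those due to precision. Space is counted in words.}
\label{tab:complexity}
\centering\small
\begin{tabular}{@{}lllll@{}}
\toprule
Method & Transitions & Online & Time & Space\\
\midrule
S4 convolution \cite[Theorem 3]{s4} & fixed & no & $\Ot(N+L)$ & $O(N+L)$\\
Transfer function form \cite{rtf}, $N<L$ & fixed & no & $O(L\log L)$ & $O(L)$\\
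S4 kernel with relaxed convolution \cite{flash} & fixed & yes & $\Ot(N+L)$ & $O(N+L)$\\
Recurrence \cite[Theorem 2]{s4}, \cite{s5,mamba} & varying & yes & $O(NL)$ & $O(N)$\\
\midrule
Theorem~\ref{thm:main} & varying & yes & $\Ot(N+L)$ & $O(N)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Consequences and Limits}
\label{sec:consequences}

\subsection{Recovering the S4 Kernel}

Take a constant step size in \eqref{eq:bilinear}, with $\theta_k=0$, $\gamma_k=1$ and $u=(1,0,0,\dots)$.
The outputs are then the entries of $\overline{\bm{K}}$, so Theorem~\ref{thm:main} contains the S4 complexity bound for stable layers.
The S4 algorithm starts from a modified output vector involving $\bm{I}-\Ab^L$, which in practice is learned in place of $\bm{C}$ \cite[Appendix C.3]{s4}.
Our algorithm uses $\bm{C}$ itself.

\subsection{Diagonal Models with Zero-Order Hold}

Diagonal models often use the zero-order hold rule \cite{s4d,s5}, which is not rational.

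\begin{corollary}
\label{cor:zoh}
Let $\lambda_n\in\HH$, $x_0=0$, and
\[
x_k=e^{\Delta_k\Lam}x_{k-1}+\Big(\int_0^{\Delta_k}e^{\rho\Lam}d\rho\Big)\bm{B}u_k,\qquad y_k=\bm{C}x_k,
\]
with $\Delta_k>0$ and $u_k$ supplied online.
The outputs can be computed to error $2^{-b}$ in $O\big(Nb+(L+\Omega\sum_k\Delta_k)\,b^4\big)$ operations and $O(N)$ words.
\end{corollary}
\begin{proof}
Choose a power of two $U=2^{O(b)}$, $U\ge1$, that bounds every possible $\Delta_k|u_k|$.
Apply Theorem~\ref{thm:dck} with weights $C_nB_n$, at most $2L$ calls, and precision $b+1+\log_2U$.
At token $k$, update with $a=e^{\Delta_kz}$ and $v=\frac{\Delta_ku_k}{U}\cdot\frac{e^{\Delta_kz}-1}{\Delta_kz}$.
Then $\mathsf{Query}(1)$ returns $y_k/U$.
\end{proof}

The cost is near-linear when the average of $\Omega\Delta_k$ is polylogarithmic, for example when $\Lam$ is real.
Some dependence on $\Omega$ is to be expected.
With imaginary nodes, a dynamic Cauchy kernel with exponential gates evaluates $\sum_nw_ne^{\lambda_nt_k}$ at arbitrary times $t_k$.
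This is a non-equispaced Fourier transform.
Under the Orthogonal Vectors hypothesis, such transforms on $N$ points cannot be computed in time $N^{2-\varepsilon}\operatorname{poly}(b)$ for any fixed $\varepsilon>0$ \cite[Section 10]{bringmann}.

\subsection{The Importance of Approximation}

For a fixed step size, fast Cauchy multiplies exist in both exact and approximate arithmetic.
For step sizes chosen online, an exact algebraic algorithm cannot improve on the recurrence by more than a constant factor.

\begin{proposition}
\label{prop:exact}
Consider the rule \eqref{eq:bilinear} with $\theta_k=\gamma_k=0$ and $B_n=C_n=1$, where $\lambda_1,\dots,\lambda_N$ are algebraically independent over $\mathbb{Q}$.
Fix the first $k-1$ tokens.
Any straight-line program over $\{+,-,\times,\div\}$ that computes $y_k$ exactly from the variables $\Delta_k,u_k$ has at least $N/2$ operations, even if it may use arbitrary precomputed complex constants.
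\end{proposition}

\section{Conclusion}

The near-linear cost of a stable DPLR layer does not depend on its being a convolution.
It is enough that each token acts on the diagonal part through a bounded rational function of low degree.
Dynamic Cauchy kernels use this fact to run time-varying layers online, in the time of the S4 convolution up to logarithmic factors and in the space of the S4 recurrence.

\appendix

\section{Discussion}
\label{sec:discussion}

\paragraph{Related Work.}
The reduction of a DPLR system to four Cauchy sums by the Woodbury identity is due to \cite{s4}.
We use it once per token, on sums whose weights change.
For a fixed kernel, online convolution in near-linear time is classical \cite{hls} and was applied to sequence models in \cite{flash}.

Two lines of work come closest to handling variable steps.
First, when the matrix is fixed and all steps are known in advance, the bilinear states solve a Sylvester equation with quasiseparable coefficients and a rank-one right-hand side.
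The algorithm of De Sa et al.\ \cite[Theorem 1.2]{desa} then applies.
It works offline and in exact arithmetic, and its authors leave numerical stability open.
Second, generalized convolution quadrature \cite{gcq,banjai} applies a fixed transfer function on a nonuniform time grid.
For general transfer functions it advances one scalar recurrence for each node of a contour quadrature, so its work is at least quadratic in $L$.
The fast versions in \cite{guo}, which build on \cite{oblivious}, assume a sectorial transfer function.
Their bounds are therefore not uniform over weakly damped, high-frequency modes.

Several ingredients of Algorithm~\ref{alg:dck} are borrowed.
Quadtrees and proxy weights come from treecodes and multipole methods \cite{barneshut,fmm,kifmm}.
Pending tags are the standard lazy propagation technique for segment trees.
Trading a longer time span for a narrower frequency band is the principle of butterfly algorithms \cite{butterfly,cdy}.
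Decompositions that refine toward the edge of the stability region have been used to evaluate fixed exponential sums and polynomials \cite{kunis,moroz}.
Our contribution is the charging rule, which builds the time--frequency partition online for arbitrary gates, together with its amortized and finite-precision analysis and its application to DPLR layers.

\paragraph{Implementation.}
The results are theoretical, and we have not implemented the algorithm.
The factor $b^4$ is larger than the logarithmic overhead of a static Cauchy multiply, and we have not optimized it.
We claim no speedup at the small state sizes in common use.

\paragraph{Limitations and Future Directions.}
The S4 reduction is an algebraic identity that also makes sense for unstable matrices, whereas our finite-precision theorem assumes stability.
Our algorithm is sequential, its cost per token is amortized, and we analyze only the forward pass.
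Parallel depth, worst-case latency and gradients remain to be studied.
We also do not cover unrestricted token-dependent vectors $\bm{B}_k,\bm{C}_k$ as in \cite{mamba}, since reading them already takes $NL$ operations.

\section{The Cost of Exact Arithmetic}
\label{sec:exact}

The proof uses the transcendence degree argument of Motzkin and Belaga for polynomial evaluation with preprocessing; see \cite[Chapter 5]{bcs}.

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
A program with $r$ operations uses at most $2r$ constants.
Let $\mathbb{E}$ be the field they generate over $\mathbb{Q}$, so that $y_k\in\mathbb{E}(\Delta_k,u_k)$.
Then
\[
\frac{\partial y_k}{\partial u_k}=\sum_{n=1}^N\frac{2\Delta_k}{2-\Delta_k\lambda_n}
\]
also has coefficients in $\mathbb{E}$.
It does not involve $u_k$, so it lies in $\mathbb{E}(\Delta_k)$.
Its poles $2/\lambda_n$ are therefore algebraic over $\mathbb{E}$.
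They are algebraically independent, so $N\le\operatorname{trdeg}_{\mathbb{Q}}\mathbb{E}\le2r$.
\end{proof}

\section{Algorithm Details}
\label{sec:details}

Appendices~\ref{sec:invariants}--\ref{sec:accuracy} prove Theorem~\ref{thm:dck}, and Appendix~\ref{sec:reduction} proves Theorem~\ref{thm:main}.
On $\C^2$ we use the maximum norm, and on $2\times2$ matrices its induced norm, the maximum absolute row sum.

Charges are multiples of $2^{-b}$ halved at most $O(b)$ times and added together, so they are stored exactly.
The tests involving $\kappa$ are also exact.
Hence the control flow of Algorithm~\ref{alg:dck} is unaffected by errors in tags and proxy weights.

\subsection{Interpolation and Invariants}
\label{sec:invariants}

A \emph{test function} on $\cB$ is a $2\times2$ matrix function $\Phi$ that is analytic near $D(\cB)$.
Write $\|\Phi\|_\cB=\max_{D(\cB)}\|\Phi\|$.

\begin{lemma}
\label{lmm:interpolation}
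Let $\cB'$ be a child of $\cB$.
Then $D(\cB')\subset D(\cB)$, and every row of $E_{\cB'}$ has absolute sum at most $4$.
For every test function $\Phi$ on $\cB$,
\[
\max_{z\in Z(\cB')}\big\|\big(E_{\cB'}\Phi|_{Z(\cB)}\big)(z)-\Phi(z)\big\|\le4\cdot2^{-p}\,\|\Phi\|_\cB .
\]
\end{lemma}
\begin{proof}
Let $\cB$ have center $c$ and side $h$, and put $\zeta=(z-c)/(2h)$, so that $D(\cB)=\{|\zeta|\le2\}$.
The center of a child is within $h/2$ of $c$.
An internal child has its proxies at distance $h$ from its center, and its domain has radius $2h$.
The nodes of a leaf child are within $h$ of $c$.
In both cases $D(\cB')\subset D(\cB)$, and $|\zeta|\le3/4$ on $Z(\cB')$.

The entries of a row of $E_{\cB'}$ are the Lagrange polynomials
\begin{equation}
\label{eq:lagrange}
\ell_j(\zeta)=\frac1p\sum_{n=0}^{p-1}(\zeta\omega^{-j})^n=\frac{1-\zeta^p}{p\,(1-\zeta\omega^{-j})} .
\end{equation}
Thus $\sum_j|\ell_j(\zeta)|\le\sum_n(3/4)^n\le4$.
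By Cauchy's estimate, the $n$-th Taylor coefficient of $\Phi$ in $\zeta$ has norm at most $2^{-n}\|\Phi\|_\cB$.
Interpolation sends $\zeta^n$ to $\zeta^{n\bmod p}$, so the error is at most $2\sum_{n\ge p}2^{-n}\|\Phi\|_\cB$.
\end{proof}

A box is always pushed before a newer update passes through it.
Updates therefore reach every box in their original order.
Let $\tau^+(\cB)$ be the number of updates that have reached $\cB$.
Let $\tau(\cB)$ be the number that it has passed to its children, with $\tau(\cB)=0$ at leaves.
The \emph{exact tag} of $\cB$ is the function
\[
\widehat T_\cB=M_{\tau^+(\cB)}\cdots M_{\tau(\cB)+1},\qquad\text{so that}\qquad\widehat T_\cB X_{\tau(\cB)}=X_{\tau^+(\cB)} .
\]
It is a product of \emph{incoming factors}, one for each $\mathsf{Apply}$ at $\cB$ since the tag was last reset.
An incoming factor is either a single deposited $M_k$ or the exact tag of the parent at the time of a push.

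Three facts can be read off Algorithm~\ref{alg:dck}.
\begin{enumerate}
\item[(i)] When $\mathsf{Pull}(\cB)$ runs, every child $\cB'$ has $\tau^+(\cB')=\tau(\cB)$.
\item[(ii)] After any change in $\tau(\cB)$, $\mathsf{Pull}(\cB)$ runs before $m_\cB$ is next used.
\item[(iii)] The boxes where a query stops partition the nodes, and all updates so far have reached each of them.
\end{enumerate}

\begin{lemma}[Tags stay bounded]
\label{lmm:bounded}
At all times $q_\cB\le2$.
Every product of consecutive incoming factors of the current tag of $\cB$, including $\widehat T_\cB$ itself, is a test function on $\cB$ of norm at most $16$.
\end{lemma}
\begin{proof}
We argue by induction over time.
Before each $\mathsf{Apply}$ at $\cB$ we have $q_\cB\le1$, because an overflow resets the charge.
The added charge is either $\kappa(\cB)\le1$ or half of a charge that is at most $2$.
So $q_\cB\le2$.

Let $h$ be the side of $\cB$.
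Say that a product of $n$ updates \emph{has charge $q$ on $\cB$} if it is a test function $\left[\begin{smallmatrix}G&H/L\\0&1\end{smallmatrix}\right]$ with
\[
|G(z)|\le e^{q(\re z)_+/(4h)},\qquad|H(z)|\le n\,e^{q(\re z)_+/(4h)}\qquad(z\in D(\cB)).
\]
The product of two such matrices has entries $G_2G_1$ and $G_2H_1+H_2$, so both $n$ and $q$ add under multiplication.
If $\cB$ is not a boundary box, then $D(\cB)\subset\HH$ and every product of updates has charge $0$.

Now let $\cB$ be a boundary box.
At a deposit, $|c-s|\ge8h$ for every pole $s$, so $|z-s|\ge|c-s|/2$ on $D(\cB)$.
By Lemma~\ref{lmm:growth} and \eqref{eq:kappa}, the deposited update has charge $\kappa(\cB)$.
A factor with charge $q$ on the parent has charge $q/2$ on $\cB$, because the domain shrinks and the side is halved.
So each incoming factor has the charge that was passed with it to $\mathsf{Apply}$, and these charges sum to $q_\cB$.

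In all cases $(\re z)_+\le4h$ on $D(\cB)$, and a product contains at most $L$ updates.
Its norm is therefore at most $2e^2<16$.
\end{proof}

\subsection{Counting Operations}
\label{sec:counting}

\begin{lemma}
\label{lmm:count}
A sequence of updates and queries of types $t_1,t_2,\dots$ causes $O\big(b\sum_k(1+t_k\Omega)\big)$ box visits, forced pushes and overflow pushes.
The same bound holds if $\mathsf{Read}$ calls are interleaved.
\end{lemma}
\begin{proof}
The right edge of the root lies on the imaginary axis.
So at the level with side $h$, boundary boxes lie in four columns, with $\re c\in\{-h/2,-3h/2,-5h/2,-7h/2\}$.

\emph{Visits and forced pushes.}
Fix a call with pole set $S$ and type $t$, and suppose $\kappa(\cB)>1$.
Since $\re s\le|c-s|$, equation \eqref{eq:kappa} shows that either $|c-s|<64|S|h$ for some $s\in S$, or $h>1/(8t)$ with $t>0$.
At each level, $O(1)$ boxes satisfy the first condition.
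At a level satisfying the second, there are at most $4(\Omega/h+2)=O(1+t\Omega)$ nonempty boundary boxes.
The call visits only the root and children of boxes with $\kappa>1$.
It therefore visits $O(1+t\Omega)$ boxes on each of the $O(b)$ levels, and makes at most that many forced pushes.

\emph{Deposited charge.}
At a deposit in a boundary box, $4ht\le1$ and $|c-s|\ge\max(h,\re s)$ for all $s\in S$.
Hence
\[
\kappa(\cB)\le4ht\cdot\mathbf{1}[4ht\le1]+32\sum_{s\in S}\min\Big(\frac{\re s}{h},\frac{h}{\re s}\Big)+2^{-b}.
\]
The right side depends on $\cB$ only through $h$, which halves from one level to the next.
Its sum over all levels is $O(1)$, by geometric series and $b2^{-b}\le1$.
So an update deposits total charge $O(1+t\Omega)$.

\emph{Overflow pushes.}
Charge is passed down linearly, so we can follow each deposit separately.
A deposit $\kappa$ at $\cB$ contributes at most $2^{-j}\kappa$, once, to each boundary box $j$ levels below $\cB$.
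These boxes lie in $2^j$ rows and four columns, so the deposit contributes at most $4\kappa$ to that level.
This holds whatever caused the pushes that moved it.
Thus the total charge ever added to boxes, over all levels, is $O(b)$ times the total deposited charge.
Each overflow push removes more than one unit of charge from its box, which proves the bound.
\end{proof}

\paragraph{Time.}
A matrix $E_{\cB'}$ has $p$ columns and at most $p^2$ rows, and \eqref{eq:lagrange} generates a row in $O(p)$ operations.
A rational gate is evaluated at a point in $O(1)$ operations.
An exponential gate takes $O(b)$ operations by Taylor expansion with scaling and squaring, since $|tz|\le2^{O(b)}$ and $\re(tz)\le1$ at every evaluation point.
Apart from recursive calls, each visit, push and pull thus costs $O(b^3)$.
With Lemma~\ref{lmm:count}, this gives the amortized bound $O((1+t\Omega)b^4)$.

\paragraph{Space and preprocessing.}
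Each level has at most $N/p^2$ internal boxes, so there are $O(N/p)$ in total.
Each stores $O(p)$ words, and the leaves together store $O(N)$.
The matrices $E_{\cB'}$ are generated as needed, and the recursion keeps $O(|Z(\cB)|)$ words per active box.
The space is therefore $O(N)$ words.
Merging nodes and building the tree take $O(Nb)$ operations.
A sweep that pulls or pushes every internal box once costs $O(p\sum_\cB|Z(\cB)|)=O(Nb)$.
This covers initialization and $\mathsf{Read}$, whose overflow pushes were counted in Lemma~\ref{lmm:count}.

\subsection{Bounding the Error}
\label{sec:accuracy}

Put $\delta=2^{-p}$.
In this subsection, the constants in bounds of the form $2^{O(b)}$ do not depend on the ratio $p/b$, which is chosen last.

We choose the word length so that each gate evaluation, interpolation and tag product has rounding error at most $\delta$ at each proxy.
We also require each $\mathsf{Pull}$ to have rounding error at most $\delta$ in the norm $\|m\|_1=\sum_z\|m(z)\|$.
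Words of $O(p)=O(b)$ bits suffice.
Indeed, the inductions below keep all operands below $2^{O(b)}$, every divisor has modulus at least $2^{-O(b)}$, and the sums have $O(p^2)$ terms.
The $O(b)$ squarings in an exponential gate lose $O(b)$ bits.

The main point is that errors grow by a constant factor per level of the tree, but only additively in time.

\begin{lemma}[Tag error]
\label{lmm:tag-error}
If $p/b$ is a large enough constant, then at all times and for all boxes,
\[
\max_{z\in Z(\cB)}\|T_\cB(z)-\widehat T_\cB(z)\|\le\eta,\qquad\text{where }\eta=2^{O(b)}\delta\le1 .
\]
\end{lemma}
\begin{proof}
Give each tag a \emph{size} $\sigma$.
A reset tag has size $0$.
An $\mathsf{Apply}$ increases the size by $1$ for a deposit, and by $1$ plus the size of the parent's tag for a push.
Since a tag is reset when it is pushed, $\sigma$ counts each $\mathsf{Apply}$ on the path from the root at most once.
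By Lemma~\ref{lmm:count}, and because a $\mathsf{Read}$ makes $O(N)$ other pushes, $\sigma\le2^{O(b)}$.

We show by induction over time that a tag at depth $\ell$ has error at most $2^{15(\ell+1)}\sigma\delta$.
Since $\ell=O(b)$, this bound is $2^{O(b)}\delta$, which is at most $1$ for large $p/b$.

Fix $z\in Z(\cB)$.
Let $\widehat W_1,\dots,\widehat W_n$ be the values at $z$ of the incoming factors, and let $W_1,\dots,W_n$ be the values actually passed to $\mathsf{Apply}$.
Let $e_i$ and $\sigma_i$ be the error and size of the parent's tag when the $i$-th factor arrived, with $e_i=\sigma_i=0$ for a deposit.
Lemmas~\ref{lmm:interpolation} and~\ref{lmm:bounded} give
\[
\|W_i-\widehat W_i\|\le4e_i+64\delta+\delta .
\]
The successive stored tags satisfy $T^{(0)}=I$ and $T^{(i)}=W_iT^{(i-1)}+\rho_i$, with $\|\rho_i\|\le\delta$.
Therefore
\[
T^{(n)}-\widehat W_n\cdots\widehat W_1=\sum_{i=1}^n\widehat W_n\cdots\widehat W_{i+1}\big[(W_i-\widehat W_i)T^{(i-1)}+\rho_i\big].
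\]
The exact products have norm at most $16$ by Lemma~\ref{lmm:bounded}, and $\|T^{(i-1)}\|\le17$ by induction.
The error is thus at most
\[
16\sum_i\big(17(4e_i+65\delta)+\delta\big)\le2^{15}\sum_i(e_i+\delta)\le2^{15(\ell+1)}\delta\sum_i(\sigma_i+1),
\]
where we used $e_i\le2^{15\ell}\sigma_i\delta$.
The last sum is $\sigma$.
\end{proof}

\begin{lemma}[Proxy weight error]
\label{lmm:weight-error}
Whenever $m_\cB$ is used, $\|m_\cB\|_1\le2^{O(b)}$, and every test function $\Phi$ on $\cB$ satisfies
\begin{equation}
\label{eq:represent}
\Big\|\sum_{z\in Z(\cB)}\Phi(z)m_\cB(z)-\sum_{\lambda_n\in\cB}w_n\Phi(\lambda_n)X_{\tau(\cB)}(\lambda_n)\Big\|\le\varepsilon\,\|\Phi\|_\cB,
\qquad\varepsilon=2^{O(b)}\delta .
\end{equation}
\end{lemma}
\begin{proof}
We construct bounds $Y_j$ on $\|m_\cB\|_1$ and $\varepsilon_j$ on the constant in \eqref{eq:represent}, valid for all boxes of height at most $j$.
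At leaves we can take $Y_0=\sum_n|w_n|\le2^{O(b)}$ and $\varepsilon_0=0$.

Let $\cB$ have height $j+1$.
By (ii), it suffices to consider the moment just after a $\mathsf{Pull}(\cB)$.
There are at most four children, their stored tags have norm at most $17$, and $E_{\cB'}^\top$ increases $\|\cdot\|_1$ by a factor of at most $4$.
So we can take $Y_{j+1}=272\,Y_j+1$.

Up to a rounding error of $\delta\|\Phi\|_\cB$, the first sum in \eqref{eq:represent} equals
\[
\sum_{\cB'}\ \sum_{z\in Z(\cB')}\big(E_{\cB'}\Phi|_{Z(\cB)}\big)(z)\,T_{\cB'}(z)\,m_{\cB'}(z).
\]
Replace the interpolant by $\Phi$, and then $T_{\cB'}$ by $\widehat T_{\cB'}$.
By Lemmas~\ref{lmm:interpolation} and~\ref{lmm:tag-error}, this changes each inner sum by at most $(68\delta+\eta)Y_j\|\Phi\|_\cB$.
By Lemma~\ref{lmm:bounded}, $\Phi\widehat T_{\cB'}$ is a test function on $\cB'$ of norm at most $16\|\Phi\|_\cB$.
By induction, the new inner sum is within $16\varepsilon_j\|\Phi\|_\cB$ of
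\[
\sum_{\lambda_n\in\cB'}w_n\Phi(\lambda_n)\widehat T_{\cB'}(\lambda_n)X_{\tau(\cB')}(\lambda_n)
=\sum_{\lambda_n\in\cB'}w_n\Phi(\lambda_n)X_{\tau(\cB)}(\lambda_n),
\]
where the equality uses (i).
So we can take $\varepsilon_{j+1}=64\varepsilon_j+4(68\delta+\eta)Y_j+\delta$.
The height is $O(b)$, and both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dck}]
Time and space were bounded in Appendix~\ref{sec:counting}.
Consider a query after $k$ updates, and a box $\cB$ where it stops.
Since $\kappa(\cB)\le1$, Lemma~\ref{lmm:growth} shows that $\psi$ is analytic near $D(\cB)$ with $|\psi|\le e<3$ on $D(\cB)$.
Replacing $T_\cB$ by $\widehat T_\cB$ changes the contribution of $\cB$ by at most $3\eta\|m_\cB\|_1$.
Now apply \eqref{eq:represent} with $\Phi=\psi\widehat T_\cB$, which has norm at most $48$.
By (iii), $\tau^+(\cB)=k$, so the contribution is within $2^{O(b)}\delta$ of $\sum_{\lambda_n\in\cB}w_n\psi(\lambda_n)X_k(\lambda_n)$, including rounding.

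Summing over at most $N$ boxes and multiplying the first component by $L$ leaves an error of $2^{O(b)}\delta$.
The initial rounding of the weights adds $O(NL\delta)$, because $|F_k|\le L$ on $\HH$.
After a $\mathsf{Read}$, each leaf has exact tag $M_k\cdots M_1$, so the returned values have error at most $L\eta$.
All these errors are at most $2^{-b}$ when $p/b$ is a large enough constant.
\end{proof}

\subsection{Computing the Selective S4 Layer}
\label{sec:reduction}

We prove Theorem~\ref{thm:main} in three steps.

\paragraph{Reduction 1: The low-rank term as feedback.}
Fix a token and omit the index $k$ from its scalars.
Put $\bm{R}_i=(s_i-\Lam)^{-1}$.
For any vector $\xi$, the rank-one Woodbury identity gives
\[
(s_i-\bm{A}_k)^{-1}\xi=\bm{R}_i\Big(\xi-\bm{P}\,\frac{\gamma\,\bm{Q}^*\bm{R}_i\xi}{1+\gamma\,\bm{Q}^*\bm{R}_i\bm{P}}\Big).
\]
The denominator equals $\det(s_i-\bm{A}_k)/\det(s_i-\Lam)$, so it is nonzero.
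Taking $\xi=\bm{P}$ and using \eqref{eq:stable} gives
\begin{equation}
\label{eq:denominator}
\big|1+\gamma\,\bm{Q}^*\bm{R}_i\bm{P}\big|^{-1}=\big|1-\gamma\,\bm{Q}^*(s_i-\bm{A}_k)^{-1}\bm{P}\big|\le2^{O(b)} .
\end{equation}
By \eqref{eq:rule}, $\Ab_kx+\Bb_ku=\alpha x+\sum_i(s_i-\bm{A}_k)^{-1}(\beta_ix+\beta_i'u\bm{B})$.
Hence, for every $x$,
\begin{align}
\Ab_kx+\Bb_ku&=a_k(\Lam)x+u\,v_k(\Lam)\bm{B}+\sum_{i=1}^dg_i(x)\,\bm{R}_i\bm{P},\label{eq:step}\\
g_i(x)&=-\gamma\,\frac{\beta_i\,\bm{Q}^*\bm{R}_ix+\beta_i'u\,\bm{Q}^*\bm{R}_i\bm{B}}{1+\gamma\,\bm{Q}^*\bm{R}_i\bm{P}} .\label{eq:feedback}
\end{align}

\paragraph{Reduction 2: Four dynamic Cauchy kernels.}
We represent the state implicitly as
\[
\widetilde x=F^B(\Lam)\bm{B}+F^P(\Lam)\bm{P},
\]
where $F^B$ and $F^P$ start at zero.
Two kernels maintain $F^B$, with weights $C_nB_n$ and $\overline{Q_n}B_n$.
Two more maintain $F^P$, with weights $C_nP_n$ and $\overline{Q_n}P_n$.
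Token $k$ is processed as follows.
\begin{enumerate}
\item For each $i$, query the two kernels involving $\bm{Q}$ with the gate $\psi(z)=\re s_i/(s_i-z)$.
After division by $\re s_i$, their first outputs add up to $\bm{Q}^*\bm{R}_i\widetilde x_{k-1}$.
Their second outputs are $\bm{Q}^*\bm{R}_i\bm{B}$ and $\bm{Q}^*\bm{R}_i\bm{P}$.
Substitute these values in \eqref{eq:feedback} to obtain $\widetilde g_i\approx g_i(\widetilde x_{k-1})$.
\item Update $F^B\gets a_kF^B+u\,v_k$ and $F^P\gets a_kF^P+\sum_i\widetilde g_i/(s_i-z)$.
\item Query the two kernels involving $\bm{C}$ with $\psi=1$, and return the sum of their first outputs, which approximates $\bm{C}\widetilde x_k$.
\end{enumerate}
To make the functions added in step 2 gates, the kernels store $F^B/U$ and $F^P/U$ for a fixed scale $U=2^{O(b)}$, chosen below.

\paragraph{Reduction 3: Feedback errors as input perturbations.}
Here $\widetilde x_k$ denotes the vector defined \emph{exactly} by the updates of step 2, with the computed numbers $\widetilde g_i$.
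By \eqref{eq:step},
\begin{equation}
\label{eq:residual}
\widetilde x_k=\Ab_k\widetilde x_{k-1}+\Bb_ku_k+r_k,\qquad r_k=\sum_i\big(\widetilde g_i-g_i(\widetilde x_{k-1})\big)\bm{R}_i\bm{P}.
\end{equation}

Stability gives $\|x_k\|\le2^{O(b)}$ for the true states.
Also $\|\bm{R}_i\|\le1/\re s_i\le2^{O(b)}$.
By \eqref{eq:denominator}, it follows that $|g_i(x)|\le2^{O(b)}$ whenever $\|x-x_{k-1}\|\le1$.
We can therefore fix $U=2^{O(b)}$ in advance so that both added functions are bounded by $U$ on $\HH$, provided that
\begin{equation}
\label{eq:provided}
\|\widetilde x_{k-1}-x_{k-1}\|\le1\qquad\text{and}\qquad|\widetilde g_i-g_i(\widetilde x_{k-1})|\le1\quad\text{for all }i.
\end{equation}

Run the kernels with precision parameter $b'$, a large constant multiple of $b$, and round each $\widetilde g_i$ to $b'$ fractional bits.
The constants in the bounds $2^{O(b)}$ below do not depend on $b'$ or on $k$.

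Suppose that \eqref{eq:provided} held at all earlier tokens and that $\|\widetilde x_{k-1}-x_{k-1}\|\le1$.
Then all earlier updates used gates, so Theorem~\ref{thm:dck} applies.
After rescaling, the three values found in step 1 have error at most $2^{O(b)-b'}$.
The numerator in \eqref{eq:feedback} has modulus at most $2^{O(b)}$, and by \eqref{eq:denominator} the denominator has modulus at least $2^{-O(b)}$.
Hence
\[
|\widetilde g_i-g_i(\widetilde x_{k-1})|\le2^{O(b)-b'},\qquad\|r_k\|\le2^{O(b)-b'},
\]
and the same bounds held at the earlier tokens.
Unrolling \eqref{eq:residual} and using \eqref{eq:stable},
\[
\|\widetilde x_k-x_k\|\le\sum_{j\le k}\|\Ab_k\cdots\Ab_{j+1}\|\,\|r_j\|\le2^{O(b)-b'} .
\]
For large $b'/b$ these bounds are below $1$, which completes the induction.
The value returned in step 3 is then within $2^{O(b)-b'}\le2^{-b}$ of $y_k$.

Each token makes $O(1)$ calls, all with rational gates.
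By Theorem~\ref{thm:dck}, the first $k$ tokens cost $O(Nb+kb^4)$ operations, and the space is $O(N)$ words.
Two $\mathsf{Read}$ calls give all $F^B(\lambda_n)$ and $F^P(\lambda_n)$, and hence $x_k$ to error $2^{-b}$, in $O(Nb)$ amortized operations.
Theorem~\ref{thm:main} follows. \qed

\begin{remark}
For a fixed rank $r$, the same proof applies to $\bm{A}_k=\Lam-\bm{P}\bm{\Gamma}_k\bm{Q}^*$, with $\bm{P},\bm{Q}\in\C^{N\times r}$ and token-dependent $\bm{\Gamma}_k\in\C^{r\times r}$.
It uses $(r+1)^2$ kernels.
The denominator in \eqref{eq:feedback} becomes the matrix $\bm{I}+\bm{\Gamma}_k\bm{Q}^*\bm{R}_i\bm{P}$.
Its inverse is $\bm{I}-\bm{\Gamma}_k\bm{Q}^*(s_i-\bm{A}_k)^{-1}\bm{P}$, which is again bounded by \eqref{eq:stable}.
\end{remark}

\end{document}
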